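\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for\\ Federated Learning via Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedElasticNet adds an $\ell_1$ penalty on the local updates to the federated learning algorithm FedDyn. Its convergence bound for smooth convex losses consists of an $\mathcal{O}(1/T)$ term, a constant proportional to $\lambda_1^2d$, and a term involving the signs of the updates. We prove this bound by one per-client calculation and a telescoping sum. The calculation uses convexity, the quadratic upper bound for smooth functions, and three expansions of a square. It also shows that the constant term can be deleted, and that the condition $\lambda_2>27\beta$ can be relaxed to $\lambda_2\ge5\beta$. The original statement has two misprints and leaves $\sign(0)$ unspecified. We prove the form to which its own derivation leads, and show by examples that each amendment is necessary.
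\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model with the help of clients whose data stay on their devices \citep{mcmahan}. Two difficulties are the cost of sending updates and the drift of each client toward its own optimum \citep{scaffold}. \citet{kim} address both with the two penalties of the elastic net \citep{zou}. In their method, FedElasticNet, an $\ell_1$ penalty of weight $\lambda_1$ makes the local update sparse, and a quadratic penalty of weight $\lambda_2$ keeps it small.

Their main result (Theorem~3.1, stated in full as Theorem~B.1) concerns the combination of FedElasticNet with FedDyn \citep{acar}. Its proof follows three coupled quantities: the distance to the optimum, the error of the stored gradients, and the client drift. The last two are bounded in terms of each other and of the optimality gap. The resulting system is solved with multipliers that are rational functions of $\lambda_2$ and the smoothness constant $\beta$. This takes four lemmas, an intermediate theorem, and three further bounds carried over from FedDyn without proof.

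\paragraph{Contributions}
We replace this system with one self-contained lemma, based on two observations. (i) If convexity is applied at a suitably shifted point rather than at the optimum, then the stored gradients telescope and a negative square appears next to the drift. (ii) The subgradient of the $\ell_1$ penalty has a nonnegative inner product with the local update, which lets this square cancel the drift for every $\lambda_1$.

Consequently, neither the drift nor the stored gradients need to be bounded by the optimality gap. We use no cocoercivity inequality and no relaxed triangle inequality, and we never bound the size of the sign vectors. The shorter proof also gives a stronger result; see Table~\ref{tab:comparison}.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c|c}
\hline
 & \citet{kim} & \citet{daiyan} & \textbf{This paper}\\
\hline\hline
Has the $\ell_1$ penalty on updates & yes & no & yes\\
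Needs $\mu$-strongly convex risk & no & yes & no\\
Uses a cocoercivity-type bound & yes & yes & no\\
Condition on $\lambda_2$ & $>27\beta$ & $\ge6\beta+m\mu/P$ & $\ge5\beta$\\
Constant term of order $\lambda_1^2d$ & yes & -- & no\\
\hline
\end{tabular}
\caption{Analyses with exact local solutions, when $P$ of $m$ clients take part in each round.}
\label{tab:comparison}
\end{table}

\section{Related Work}

We know of no proof of the FedElasticNet bound other than the original one. The closest arguments concern FedDyn and its relatives.

FedDyn \citep{acar} is the case $\lambda_1=0$. Its analysis supplies the averaged model $\gamma^t$, the virtual local models $\tilde\theta_k^t$, and a potential that adds the errors of the stored gradients to the distance from the optimum. We keep all three, as do \citet{kim}.

Point-SAGA \citep{defazio} has a potential of the same form, and its minibatch version is equivalent to FedDyn. \citet{condat} gave a short proof of linear convergence for that version, and we treat client sampling as they do. Their proof assumes strongly convex losses. \citet{traore} obtained $\mathcal{O}(1/T)$ rates for related proximal methods with convex losses, without an $\ell_1$ penalty on the step.

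\citet{daiyan} is the closest work in technique. They analyze FedDyn for a strongly convex global risk, using a three-point inequality that retains a squared gradient difference (their Lemma~3). Our inequality (\ref{eq:chain}) belongs to the same family and is implied by theirs. It is chosen to produce a cancellation, as Appendix~\ref{sec:discussion} explains. Their theorem also allows inexact local solutions, but at the price of an additive error that diverges as $\mu\to0$.

\citet{daipanyan} prove an $\mathcal{O}(1/T)$ rate for a composite version of FedDyn with convex losses. Their regularizer acts on the model at the server, and the local residual must be small relative to the local update. This does not cover the present algorithm, whose $\ell_1$ subgradient can be nonzero when the update is zero.

Finally, it is customary in the analysis of ADMM to obtain primal and dual telescoping terms by expanding squares, and to discard a cross term by monotonicity of a subdifferential \citep[Appendix~A]{boyd}. Our proof follows this pattern.

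\section{Proposed Analysis: FedElasticNet for FedDyn}

There are $m$ clients with convex, $\beta$-smooth losses $L_k:\mathbb{R}^d\to\mathbb{R}$. Let $\theta_*$ be a minimizer of the global risk
\[
\cR(\theta)=\frac1m\sum_{k\in[m]}L_k(\theta).
\]
Norms without a subscript are Euclidean.

\paragraph{FedElasticNet}
At the start of round $t$, the server holds a model $\theta^{t-1}$ and client $k$ holds a vector $g_k^{t-1}$, which \citet{kim} denote by $\nabla L_k(\theta_k^{t-1})$. For every client, selected or not, let
\begin{equation}\label{eq:local}
\tilde\theta_k^t=\argmin_\theta\; L_k(\theta)-\ip{g_k^{t-1}}{\theta}+\frac{\lambda_2}{2}\|\theta-\theta^{t-1}\|^2+\lambda_1\|\theta-\theta^{t-1}\|_1 .
\end{equation}
The objective is strongly convex, so the minimizer exists and is unique. It satisfies
\begin{equation}\label{eq:first}
\nabla L_k(\tilde\theta_k^t)-g_k^{t-1}+\lambda_2(\tilde\theta_k^t-\theta^{t-1})+\lambda_1s_k^t=0
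\end{equation}
for a subgradient $s_k^t$ of $\|\cdot\|_1$ at $\tilde\theta_k^t-\theta^{t-1}$. This is the vector written as $\sign(\tilde\theta_k^t-\theta^{t-1})$ in the original paper. Its entries are $\pm1$ where the update is nonzero and lie in $[-1,1]$ elsewhere.

Algorithm~\ref{algo} is Algorithm~3 of \citet{kim} in this notation. They start from $g_k^0=0$, and we allow any initial values. We take the initial state to be deterministic; for a random one, condition on it.

\begin{algorithm}[t]
\caption{FedElasticNet for FedDyn \citep{kim}}
\label{algo}
\begin{algorithmic}[1]
\Require $T$, $P$, $\lambda_1>0$, $\lambda_2>0$, $\theta^0$, $(g_k^0)_{k\in[m]}$, and $h^0=\frac1m\sum_kg_k^0$
\For{$t=1,\dots,T$}
\State Draw $\cP_t$ uniformly among the $P$-element subsets of $[m]$, independently of the past
\State For $k\in\cP_t$, compute $\tilde\theta_k^t$ and put $g_k^t=g_k^{t-1}-\lambda_2(\tilde\theta_k^t-\theta^{t-1})-\lambda_1s_k^t$
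\State For $k\notin\cP_t$, put $g_k^t=g_k^{t-1}$
\State $h^t=h^{t-1}-\frac1m\sum_{k\in\cP_t}\big(\lambda_2(\tilde\theta_k^t-\theta^{t-1})+\lambda_1s_k^t\big)$
\State $\theta^t=\frac1P\sum_{k\in\cP_t}\tilde\theta_k^t-h^t/\lambda_2$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\gamma^t=\theta^t+h^t/\lambda_2$ for $t\ge0$. The updates and (\ref{eq:first}) give, for $t\ge1$,
\begin{equation}\label{eq:facts}
h^t=\frac1m\sum_{k\in[m]}g_k^t,\qquad
\gamma^t=\frac1P\sum_{k\in\cP_t}\tilde\theta_k^t,\qquad
g_k^t=\nabla L_k(\tilde\theta_k^t)\quad(k\in\cP_t).
\end{equation}
The first identity holds because its two sides start equal and receive the same increments.

\paragraph{Convergence Analysis}
The bound involves the optimality gap, the sign term, and the initial gradient error:
\begin{gather*}
G_T=\E\Big[\cR\Big(\frac1T\sum_{t=0}^{T-1}\gamma^t\Big)-\cR(\theta_*)\Big],\qquad
S_T=\frac1T\sum_{t=1}^T\E\Big\langle\gamma^{t-1}-\theta_*,\frac1m\sum_{k\in[m]}s_k^t\Big\rangle,\\
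C_0=\frac1m\sum_{k\in[m]}\|g_k^0-\nabla L_k(\theta_*)\|^2 .
\end{gather*}

\begin{theorem}\label{thm:main}
Let every $L_k$ be convex and $\beta$-smooth, and let $\lambda_2\ge5\beta$. For every $T\ge1$, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:sharp}
\frac{2}{\lambda_2}G_T\le\frac1T\Big(\|\gamma^0-\theta_*\|^2+\frac{2m}{P\lambda_2^2}C_0\Big)-\frac{2\lambda_1}{\lambda_2}S_T .
\end{equation}
In particular, under the hypothesis $\lambda_2>27\beta$ of \citet[Theorem~B.1]{kim},
\begin{equation}\label{eq:kim}
G_T\le\frac{1}{\kappa_0T}\big(\|\gamma^0-\theta_*\|^2+\kappa C_0\big)+\frac{\kappa'}{\kappa_0}\lambda_1^2d-\frac{1}{\kappa_0}\frac{2\lambda_1}{\lambda_2}S_T ,
\end{equation}
where
\[
\kappa_0=\frac{2}{\lambda_2}\,\frac{\lambda_2^2-25\lambda_2\beta-50\beta^2}{\lambda_2^2-25\beta^2},\qquad
\kappa=\frac{10m}{P\lambda_2}\,\frac{\lambda_2+\beta}{\lambda_2^2-25\beta^2},\qquad
\kappa'=\frac{P}{2m}\kappa .
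\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Inequality (\ref{eq:kim}) is the theorem of \citet{kim}, with their hypotheses and their constants $\kappa_0,\kappa,\kappa'$. The expectation in their sign term is conditional on the previous round, and $S_T$ takes the total expectation. Their printed statement needs three amendments, each dictated by their own derivation.
\begin{enumerate}
\item The last term is printed without the factor $1/\kappa_0$. The factor is lost in the final step of their proof, where the inequality is divided by $\kappa_0T$.
\item The norm in $C_0$ is printed without the square, although their proof defines $C_t$ with it.
\item At a zero coordinate, $\sign$ must mean the subgradient in (\ref{eq:first}). Their first-order condition (11) requires this.
\end{enumerate}

\section{Examples}

We show that the statement is false if any one of the amendments is omitted. The proof of Theorem~\ref{thm:main} does not use this section. In all three examples $d=1$, $g_k^0=0$, $\lambda_2=100\beta$, and $\theta_*=0$.

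\paragraph{The Factor $1/\kappa_0$}
Let $m=P=3$, $T=1$, and $\theta^0=1$. For $c>0$, take
\[
L_1=L_2=\tfrac c2(\theta-2)^2,\qquad L_3=2c(\theta+1)^2,\qquad \beta=4c,\qquad \lambda_1=\tfrac c2 .
\]
The slopes at $\theta^0$ are $-c,-c,8c$, all larger than $\lambda_1$ in absolute value. Hence the signs are $1,1,-1$ and $S_1=1/3$. Without the factor $1/\kappa_0$, the last term of (\ref{eq:kim}) equals $-1/1200$ for every $c$. The other two terms are proportional to $c$. For small $c$ the right side is negative, whereas $G_1\ge0$.

\paragraph{The Square in $C_0$}
Let $m=2$, $P=1$, $T=2$, $\theta^0=0$, and $\beta=\lambda_1=1$. Take the losses $\frac12(\theta\pm\rho)^2$ with $\rho>1$. Then $|\gamma^1|=(\rho-1)/101$, so $G_2=|\gamma^1|^2/8$ grows quadratically in $\rho$. Without the square we would have $C_0=\rho$. Since $|S_2|\le|\gamma^1|/2$, the right side would be $\mathcal{O}(\rho)$, with or without the first amendment.

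\paragraph{The Sign at Zero}
Let $m=P=1$, $L_1=\theta^2/2$, and $\theta^0=\beta=\lambda_1=1$. The solution of (\ref{eq:local}) is $\theta^0$. With the convention $\sign(0)=0$, the state never changes, so $G_T=1/2$ and $S_T=0$ for all $T$. But the right side of (\ref{eq:kim}) tends to $\kappa'/\kappa_0=101/2980<1/2$.

\section{Conclusion}

The convergence bound of FedElasticNet for FedDyn follows from one inequality per client and a telescoping sum. A shifted comparison point makes the stored gradients telescope, and the direction of the $\ell_1$ subgradient lets the drift cancel. The resulting bound has no $\lambda_1^2d$ term and holds for all $\lambda_2\ge5\beta$.

\appendix
\section{Proof}\label{sec:proof}

\subsection{Definition}

We call a differentiable function $L$ $\beta$-smooth when $\nabla L$ is $\beta$-Lipschitz. If $L$ is also convex, then
\begin{equation}\label{eq:basic}
0\le L(y)-L(x)-\ip{\nabla L(x)}{y-x}\le\frac\beta2\|y-x\|^2\qquad\text{for all }x,y.
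\end{equation}
The lower bound is convexity. The upper bound follows by integrating $\nabla L$ along the segment from $x$ to $y$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first normalize. Translate the models so that $\theta_*=0$, and divide $L_k,g_k^t,h^t,\lambda_1,\lambda_2,\beta$ by $\lambda_2$. Then subtract from each $L_k$ its tangent at $0$, and from each $g_k^t$ the slope $\nabla L_k(0)$ of that tangent. This last step changes each local objective by a constant. Since the slopes sum to zero, it preserves $h^t$ and changes $\cR$ by a constant. All three steps therefore preserve both the algorithm and the claim (\ref{eq:sharp}), and we may assume that
\[
\theta_*=0,\qquad \lambda_2=1,\qquad L_k(0)=0,\qquad \nabla L_k(0)=0,\qquad L_k\text{ is $\tfrac15$-smooth}.
\]

The following lemma is deterministic. Fix a round $t$. Write $\theta,h,g_k$ and $\gamma=\theta+h$ for the values at time $t-1$, and put
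\[
x_k=\tilde\theta_k^t,\qquad v_k=\nabla L_k(x_k),\qquad e_k=\lambda_1s_k^t .
\]

\begin{lemma}\label{lem:round}
In every round,
\[
2\cR(\gamma)+\frac2m\sum_{k\in[m]}\ip{\gamma}{e_k}
\le\frac1m\sum_{k\in[m]}\Big(\|\gamma\|^2-\|x_k\|^2+2\|g_k\|^2-2\|v_k\|^2\Big).
\]
\end{lemma}

\begin{proof}
Fix a client and drop the index $k$. The optimality condition (\ref{eq:first}) says that
\begin{equation}\label{eq:r}
r:=g-h-v=x-\gamma+e .
\end{equation}
By (\ref{eq:basic}), we may use smoothness at $x$, convexity between $x$ and $-2r$, and smoothness at $0$:
\begin{align}
L(\gamma)&\le L(x)+\ip{v}{\gamma-x}+\tfrac1{10}\|x-\gamma\|^2\nonumber\\
&\le L(-2r)+\ip{v}{\gamma+2r}+\tfrac1{10}\|x-\gamma\|^2\nonumber\\
&\le \tfrac25\|r\|^2+\ip{v}{\gamma+2r}+\tfrac1{10}\|x-\gamma\|^2 .\label{eq:chain}
\end{align}
By (\ref{eq:r}), we have $v=g-h-e-(x-\gamma)$ and $v+r=g-h$. Expanding squares gives
\begin{align*}
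2\ip{v}{\gamma}&=2\ip{g-h-e}{\gamma}+\|\gamma\|^2-\|x\|^2+\|x-\gamma\|^2,\\
2\ip{v}{r}&=\|g-h\|^2-\|v\|^2-\|r\|^2 .
\end{align*}
Substituting these into twice (\ref{eq:chain}), we obtain
\begin{align}
2L(\gamma)+2\ip{\gamma}{e}\le{}&2\ip{g-h}{\gamma}+\|\gamma\|^2-\|x\|^2+2\|g-h\|^2-2\|v\|^2\nonumber\\
&+\tfrac65\big(\|x-\gamma\|^2-\|r\|^2\big).\label{eq:client}
\end{align}
Now $\ip{e}{x-\theta}=\lambda_1\|x-\theta\|_1\ge0$. Together with $r=x-\gamma+e$ and $\gamma=\theta+h$, this yields
\begin{equation}\label{eq:sign}
\|x-\gamma\|^2-\|r\|^2=\|h\|^2-\|e-h\|^2-2\ip{e}{x-\theta}\le\|h\|^2 .
\end{equation}
So the last term of (\ref{eq:client}) is at most $2\|h\|^2$. Finally, average (\ref{eq:client}) over $k$. Because $h$ is the mean of the $g_k$, the term $\ip{g_k-h}{\gamma}$ averages to zero, and $\|g_k-h\|^2+\|h\|^2$ has the same average as $\|g_k\|^2$.
\end{proof}

It remains to sum over the rounds. Let $\Phi_t=\|\gamma^t\|^2+\frac2P\sum_{k\in[m]}\|g_k^t\|^2$. By (\ref{eq:facts}) and the convexity of $\|\cdot\|^2$,
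\[
\Phi_{t-1}-\Phi_t\ge\frac1P\sum_{k\in\cP_t}\Big(\|\gamma\|^2-\|x_k\|^2+2\|g_k\|^2-2\|v_k\|^2\Big).
\]
The summands are determined before $\cP_t$ is drawn, and each client is selected with probability $P/m$. Given the past, the expectation of the right side is therefore the right side of Lemma~\ref{lem:round}. Taking total expectations, summing over $t$, and using $\Phi_T\ge0$, we get
\[
2\sum_{t=1}^T\E\,\cR(\gamma^{t-1})+2\lambda_1TS_T\le\Phi_0=\|\gamma^0\|^2+\frac{2m}{P}C_0 .
\]
Division by $T$ and Jensen's inequality for $\cR$ prove (\ref{eq:sharp}).

Return to the original variables and suppose that $\lambda_2>27\beta$. Then $\lambda_2^2-25\lambda_2\beta>54\beta^2$, so
\[
0<\kappa_0\le\frac2{\lambda_2},\qquad \kappa\ge\frac{10m}{P\lambda_2^2},\qquad \kappa'>0 .
\]
Since $G_T\ge0$, inequality (\ref{eq:sharp}) remains true with $\kappa_0G_T$ on the left and with $\kappa$ as the coefficient of $C_0$. Add $\kappa'\lambda_1^2d$ to the right side and divide by $\kappa_0$ to obtain (\ref{eq:kim}). \qed

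\subsection{Discussion on Convergence}\label{sec:discussion}

We first explain the choice of $-2r$. In the normalized setting, the steps of (\ref{eq:chain}) with any comparison point $y$ give
\[
L(\gamma)\le\ip{v}{\gamma-y}+\frac\beta2\big(\|x-\gamma\|^2+\|y\|^2\big).
\]
The choice $y=0$ is the inequality used by \citet{kim}. The choice $y=v/\beta$ gives Lemma~3 of \citet{daiyan} for the points $\gamma,\theta_*,x$. In both cases the drift $\|x-\gamma\|^2$ must still be estimated through the gradients and then absorbed. With $y=-2r$, the telescoping difference appears directly, and the remainder is
\[
(1+\beta)\|x-\gamma\|^2-(2-4\beta)\|r\|^2 .
\]
The two coefficients agree at $\beta=1/5$, which accounts for the condition $\lambda_2\ge5\beta$.

The proof is also valid for $\lambda_1=0$. In that case $r=x-\gamma$, so the last term of (\ref{eq:client}) vanishes. Taking $\lambda_2=5\beta\sqrt{m/P}$ in (\ref{eq:sharp}) then recovers the $\mathcal{O}(\sqrt{m/P}/T)$ rate of \citet{acar}. For $\lambda_1>0$, the penalty enters only through the inequality $\ip{e}{x-\theta}\ge0$ in (\ref{eq:sign}). Hence (\ref{eq:sharp}) holds when $\|\cdot\|_1$ is replaced by any finite convex function minimized at $0$, with $s_k^t$ the corresponding subgradient.

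Like the original theorem, our bound retains the sign term $S_T$. \citet{kim} argue heuristically that this term is small, by modelling the signs as independent and symmetric. We neither use nor prove that claim.

\end{document}
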